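# Quantum reservoirs undisturbed by measurement: linearity and the sharp cost of nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a passive quantum Wiener architecture, continuous homodyne detection adds white noise to the output but leaves the reservoir undisturbed. We ask whether a nonlinear reservoir can share this property. When the input is the amplitude of a coherent field, we prove that it cannot: any quantum device that is undisturbed on an open set of inputs is a linear filter of gain at most one, up to an offset. We then determine the optimal approximate version of this statement. On a fixed ball of inputs, the least back-action compatible with a nonlinearity of size $\eta$ is $\exp(-\Theta(\eta^{-2}\log(1/\eta)))$, and we obtain matching bounds in every Volterra degree. The optimum is attained by deterministic, causal devices that apply any suitably scaled Volterra polynomial to the input amplitude and emit almost perfectly coherent light.

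## I. Introduction

Quantum reservoir computing processes a time series by driving a quantum system and training a readout on the measured output [2]. Online operation requires measuring the system while it runs, so measurement back-action is a central design issue [3–5].

Benavoli and Binder [1] study the quantum Wiener (qWiener) architecture. The input is the amplitude of a laser field, the reservoir is a quantum linear network under homodyne detection, and the nonlinearity is applied classically afterwards. Their Theorem 1 shows that, for completely passive networks, the asymptotic gain of the quantum Kalman filter vanishes. The monitored reservoir then evolves deterministically, and its record is a signal plus white noise.

This raises two questions:

- Can a reservoir that is itself nonlinear be undisturbed in the same way?
- If not, how much back-action does a given amount of nonlinearity require?

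We answer both, with no restriction on the Hilbert space, the Hamiltonian or the use of feedback. Our results are the following.

- An undisturbed reservoir is linear (Theorem 1). In particular, an undisturbed reservoir with bounded coupling operators has no memory.
- If the back-action is at most $(R^2/n)^n$ for inputs of norm at most $R$, then the degree-$k$ Volterra term of the response is $O(R^kn^{-(k-1)/2})$ (Theorem 2).
- Every suitably scaled causal Volterra polynomial can be applied to coherent light, with an error controlled by a Poisson tail (Theorem 3).
- These two bounds match in every degree, including the logarithm in the exponent (Theorem 4).

## II. Background and preliminaries

This section defines general reservoirs and their back-action, and gives three lemmas. Proofs are in the Appendix.

### A. Reservoirs with a quantum input

Fix a horizon $T$ and a number $d$ of detectors. Let $\mathcal U=L^2([0,T];\mathbb R)$ and $\mathcal Y=L^2([0,T];\mathbb R^d)$, and let $\mathfrak h$ be the complexification of $\mathcal U$. We write $\Pi_I$ for restriction to a time interval $I$, and $\Pi_t=\Pi_{[0,t]}$.

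The Fock space over $\mathfrak h$ contains the exponential vectors $e(\alpha)=\bigoplus_n\alpha^{\otimes n}/\sqrt{n!}$, which satisfy $\langle e(\alpha),e(\alpha')\rangle=e^{\langle\alpha,\alpha'\rangle}$. An input $u\in\mathcal U$ is carried by the coherent state
$$|u\rangle=e^{-\|u\|^2/8}\,e(u/2).$$
This state has $\|u\|^2/4$ photons on average. Direct homodyne detection gives $u\,dt+dW$, with $W$ a standard Wiener process. Up to the choice of units, this is the encoding of [1].

**Definition 1.** A *reservoir* is a positive operator-valued measure $M$ on the input Fock space whose outcome is a path $Y\in C([0,T];\mathbb R^d)$. We require causality: if an event $E$ is determined by the path up to time $t$, then $M(E)$ acts trivially on the input modes after $t$. The record has law $P_u(E)=\langle u|M(E)|u\rangle$.

This covers every monitored device that receives $u$ only through the field. Its initial state, pumps, losses and feedback loops are all absorbed into $M$.

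### B. Back-action

Let $\gamma_y$ be the law of $dY=y\,dt+dW$ for $y\in\mathcal Y$, and let $\mathrm{KL}$ denote relative entropy. We use the following form of Girsanov's theorem [6]. The divergence $\mathrm{KL}(P\|\gamma_y)$ is finite if and only if, under $P$,
$$dY=\pi_t\,dt+d\nu,\qquad \mathbb E\int_0^T|\pi_t|^2dt<\infty,$$
where $\pi$ is adapted and $\nu$ is a Wiener process in the filtration of $Y$. In that case $\mathrm{KL}(P\|\gamma_y)=\frac12\mathbb E\int_0^T|\pi_t-y(t)|^2dt$.

For a Markovian reservoir with conditional state $\rho_t$, coupling operators $L$ and feedthrough $D$, this is the output equation of the quantum filter:
$$\pi_t=\mathrm{Tr}[\rho_t(L+L^\dagger)]+Du(t).\tag{1}$$

**Definition 2.** The *back-action* at input $u$ is $\mathcal B(u)=\inf_y\mathrm{KL}(P_u\|\gamma_y)$. When it is finite, the *response* is $y_u(t)=\mathbb E_u\pi_t$. The reservoir is *undisturbed* at $u$ if $\mathcal B(u)=0$.

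It follows that
$$\mathcal B(u)=\tfrac12\,\mathbb E_u\int_0^T|\pi_t-y_u(t)|^2dt,\qquad \mathrm{KL}(P_u\|\gamma_y)=\mathcal B(u)+\tfrac12\|y_u-y\|^2.\tag{2}$$

**Remark 1.** By (1) and (2), $\mathcal B$ measures how much the monitored expectation varies from run to run. It vanishes whenever the conditional state is deterministic, for example when the Kalman gain is zero. Since $\mathcal B=0$ is the weaker requirement, our impossibility results also apply to reservoirs whose whole state is undisturbed.

### C. Three lemmas

**Lemma 1.** Let $\varphi$ be a measurable function of the record with $|\varphi|\le1$. Then $u\mapsto\mathbb E_u\varphi$ extends to a holomorphic function $\Phi$ on $\mathfrak h$, with $|\Phi(w)|\le\exp(\|\mathrm{Im}\,w\|^2/2)$.

For a unit vector $f\in\mathcal Y$, consider the linear readout $X=\int f\cdot dY$ and its mean $m(u)=\langle f,y_u\rangle$. We fix a Borel version of the Wiener integral $X$. It serves for every $u$ with $\mathcal B(u)<\infty$, because then $P_u\ll\gamma_0$.

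**Lemma 2.** If $\mathcal B(u)<\infty$, then for all real $\xi$,
$$\big|\mathbb E_ue^{i\xi X}-e^{i\xi m(u)-\xi^2/2}\big|\le|\xi|\sqrt{2\mathcal B(u)}.$$
Moreover, $m$ is continuous on any set on which $\mathcal B$ is bounded.

The last lemma is the basis of our construction.

**Lemma 3.** For $k=1,\dots,K$, let $V_k$ be a bounded operator from $\mathfrak h^{\otimes k}$ to a Hilbert space, invariant under permutations of the factors. Suppose that an integer $N\ge1$ satisfies
$$\sum_k k\,(2N)^{k-1}\|V_k\|^2\le\tfrac12.\tag{3}$$
Then, for each $n\le N$, the coefficient of $\lambda^n$ in
$$\exp\Big(\lambda\langle\alpha,\alpha'\rangle-\sum_k\lambda^k\langle V_k\alpha^{\otimes k},V_k\alpha'^{\otimes k}\rangle\Big)\tag{4}$$
equals $\langle\alpha^{\otimes n},Z_n\alpha'^{\otimes n}\rangle/n!$, where $Z_n$ commutes with permutations and $0\preceq Z_n\preceq I$.

**Remark 2.** Suppose a device turned $e(\alpha)$ into coherent outputs of amplitudes $V_k\alpha^{\otimes k}$. The vectors left inside it would have Gram kernel (4) at $\lambda=1$. Lemma 3 says that this kernel has the required positivity up to $N$ photons, however many modes are involved.

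## III. Main results

We first treat zero back-action. We then bound the nonlinearity allowed by small back-action, and construct reservoirs that attain the bound.

### A. Undisturbed reservoirs are linear

**Theorem 1.** Suppose that $\mathcal B=0$ on a non-empty open subset of $\mathcal U$. Then $\mathcal B=0$ everywhere, and
$$dY=(y_0+Hu)\,dt+dW$$
for a causal linear operator $H$ with $\|H\|\le1$.

Conversely, every real, stable, rational transfer function of $H^\infty$ norm at most one is the response of an undisturbed, completely passive linear network.

Thus the arrangement used in [1], with linear dynamics before the detector and nonlinearity after it, is forced by the absence of back-action.

**Corollary 1.** Suppose that (1) holds with bounded $L$ and a constant $D\in\mathbb R^d$, as for a reservoir of finitely many qubits. If the reservoir is undisturbed on a non-empty open set, then $y_u(t)=y_0(t)+Du(t)$. Its output has no memory of the input.

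**Remark 3.** The quantum nature of the input is essential. If a classical signal modulates the detuning of a driven cavity, the amplitude obeys $\dot a=-(\kappa+iu(t))a+c$. This cavity stays coherent and undisturbed, although it responds nonlinearly to $u$.

**Remark 4.** There is an analogue for photon counting. Suppose that the count $J$ in some time window is Poisson with mean $\Lambda(u)$ for all $u$ in a ball. Then $\mathbb E_u(1-1/j)^J=e^{-\Lambda(u)/j}$ for $j\ge1$. Lemma 1 holds for any measurement, so along each line $e^{-\Lambda}$ extends to an entire function of order at most two with an entire $j$-th root for every $j$. Such a function has no zeros. By Hadamard's theorem, $\Lambda$ has degree at most two along each line, as it does for a linear network followed by a counter.

### B. Small back-action limits every Volterra term

**Theorem 2.** Let $R\ge1$ and $n\ge400R^2$. Suppose that
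$$\mathcal B(u)\le\varepsilon:=(R^2/n)^n\qquad\text{for all }\|u\|\le R.\tag{5}$$
Then, for each unit $f\in\mathcal Y$, there are continuous real $k$-homogeneous polynomials $p_k$ on $\mathcal U$ such that
$$|p_k(u)|\le4\|u\|\Big(\frac{10\|u\|}{\sqrt n}\Big)^{k-1}$$
and
$$\Big|\langle f,y_u-y_0\rangle-\sum_{k\ge1}p_k(u)\Big|\le\varepsilon^{1/4}\qquad\text{for all }\|u\|\le R.$$

The constants do not depend on $T$, $d$ or the size of the reservoir.

### C. Nonlinear reservoirs that are almost undisturbed

A *causal Volterra polynomial* is a map $F(u)=\sum_{k=1}^KA_ku^{\otimes k}$, where each $A_k:\mathcal U^{\otimes k}\to\mathcal Y$ is bounded, permutation-invariant and satisfies $\Pi_tA_k=\Pi_tA_k\Pi_t^{\otimes k}$ for all $t$.

Up to an offset, every Wiener model with square-integrable impulse responses and a polynomial readout has this form, because its kernels are Hilbert–Schmidt on $[0,T]$. These are the models that approximate fading-memory systems [7].

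Our devices work on a time grid of any step $\Delta$ dividing $T$. They read one bin of the input and emit the corresponding output during the next bin. They are therefore reservoirs on $[0,T+\Delta]$, and we suppress this delay in the notation.

**Theorem 3.** Let $F$ be a causal Volterra polynomial, and let $N\ge K$ be an integer with
$$\sum_k\sqrt k\,(8N)^{(k-1)/2}\|A_k\|\le\frac1{\sqrt2}.\tag{6}$$
There is a reservoir, consisting of one isometry per time bin followed by homodyne detection, with the following properties whenever $\mu:=\|u\|^2/4\le N$.

1. Its back-action and response satisfy
$$\mathcal B(u)+\tfrac12\|y_u-F(u)\|^2\le3\|u\|^2\,\Pr\{\mathrm{Poisson}(\mu)>N-K\}.$$
2. At each grid time, the joint state of the reservoir and the emitted light is within norm distance $2(e^{3/2}\mu/N)^{N/2}$ of a product vector whose optical factor is coherent.

By part 2, the whole state of the reservoir is almost undisturbed, whichever detector is used.

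**Remark 5.** For the single-mode map $|\alpha\rangle\mapsto|\chi\alpha^2\rangle$ on coherent amplitudes, condition (6) reads $N\le1/(8\chi^2)$. With $\chi=0.05$ we may take $N=50$. For inputs of up to four photons on average, the error in part 2 is then below $10^{-10}$. No postselection is used.

### D. The sharp trade-off

For $k\ge2$, define the nonlinearity of degree $k$ by
$$\mathcal N_k(R)=\sup_{\|f\|=1}\ \inf_{\deg p<k}\ \sup_{\|u\|\le R}|\langle f,y_u\rangle-p(u)|.$$
In particular, $\mathcal N_2$ is the largest distance of a mean linear readout from the affine functions.

**Theorem 4.** For each $k\ge2$ there are positive constants $c_k,C_k,n_k$ such that, for all $R\ge1$ and $n\ge\max(400R^2,n_k)$,
$$c_k\frac{R^k}{n^{(k-1)/2}}\ \le\ \sup\mathcal N_k(R)\ \le\ C_k\frac{R^k}{n^{(k-1)/2}}.$$
The supremum is over all reservoirs satisfying (5).

Consequently, for fixed $R$ and $\eta\to0$, the least worst-case back-action compatible with $\mathcal N_k(R)\ge\eta$ is
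$$\exp\!\big(-\Theta(\eta^{-2/(k-1)}\log(1/\eta))\big).$$

The experiments in [1] multiply the input by a large gain $g$. In that regime the trade-off takes the following form.

**Corollary 2.** Let $F$ be a causal Volterra polynomial that is not linear. There are constants $\kappa,c,C>0$ with the following properties.

1. For all large $g$, some reservoir satisfies $\mathcal B(gs)+\frac12\|y_{gs}-\kappa gF(s)\|^2\le e^{-cg^2}$ for all $\|s\|\le1$.
2. Any family of reservoirs with $\sup_{\|s\|\le1}\|y_{gs}/g-\kappa F(s)\|\to0$ satisfies $\sup_{\|s\|\le1}\mathcal B(gs)\ge e^{-Cg^2}$ for all large $g$.

The polynomial layer of a Wiener model can therefore be moved in front of the detector. The resulting back-action can be exponentially small in the input photon number, but no smaller.

## IV. Connection to previous work

**Monitored reservoirs.** Theorem 1 is a converse to the zero-gain theorem of [1], over all quantum devices. The effect of back-action on performance is studied in [3,4]. In [5], back-action is observed numerically to shift capacity from memory to nonlinearity. Theorem 4 gives a model-independent relation between back-action and nonlinearity for coherent-field inputs. Back-action evasion [8] is a different property, namely a zero transfer function from one input quadrature to the record.

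**Rigidity.** Hamiltonians that preserve all coherent states generate linear dynamics [9]. Channels that preserve all Gaussian states act affinely on means [10,11]. These are the closest precedents for Theorem 1, which assumes less: it concerns one measured record, for real amplitudes in an arbitrarily small ball. The gain bound $\|H\|\le1$ is a data-processing bound of the type given in [12].

Analyticity in the coherent amplitude is standard [13], and it is used for quantitative extrapolation of channels in [14]. Our use of a zero-free disc follows the proofs of Cramér's decomposition theorem and its stability [15].

**Nonlinear transformations.** Noise limits for nonlinear amplifiers appear in [16,17]. The amplifiers of [17] add only vacuum noise, but they also transmit the fluctuations of the amplified operator. Theorem 3 brings the entire output close to a coherent state.

The closest classical result is due to Lou, Bresler and Pananjady [18]. They construct Markov kernels that approximately convert a scalar sample from $\mathrm N(\theta,1)$ into one from $\mathrm N(f(\theta/\tau),1)$, for large $\tau$. Theorem 3 produces quantum states, is causal, and has no dependence on dimension. Theorem 2 shows that its rate is optimal.

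Building a transformation from Gram matrices is the method of [19]. The induction in Lemma 3 adapts the one behind the Lovász local lemma and Shearer's theorem [20] to operator-valued weights. A different quantum local lemma is proved in [21]. To our knowledge, the dimension-free construction and the matching bounds are new.

## V. Conclusions

For coherent-field inputs and homodyne detection, only linear reservoirs are undisturbed by their measurement. Nonlinearity nevertheless requires very little back-action, and we have determined the required amount up to constants in the exponent.

*Future work.* Our optimal devices use engineered, time-dependent isometries, and the inputs have bounded total energy. We do not know whether a time-independent Hamiltonian of low degree can attain the same rates. The corresponding rate per unit time for stationary inputs is also open, as are the leading constants in Theorem 4.

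## Appendix: Proofs

### Proof of Lemma 1

By Naimark dilation, $M_\varphi=\int\varphi\,dM$ has norm at most one. Set
$$\Phi(w)=e^{-\frac14\int w(t)^2dt}\,\langle e(\bar w/2),M_\varphi\,e(w/2)\rangle.$$
This function is holomorphic and equals $\mathbb E_u\varphi$ at real $u$. For $w=a+ib$ with $a,b\in\mathcal U$,
$$|\Phi(w)|\le e^{-(\|a\|^2-\|b\|^2)/4}\,e^{(\|a\|^2+\|b\|^2)/4}=e^{\|b\|^2/2}.\qquad\square$$

### Proof of Lemma 2

Write $X=m(u)+\int f\cdot d\nu+\zeta$, where $\zeta=\int f\cdot(\pi-y_u)\,dt$. The middle term is standard normal. Cauchy–Schwarz and (2) give $\mathbb E\zeta^2\le2\mathcal B(u)$. The inequality follows from $|e^{i\xi\zeta}-1|\le|\xi\zeta|$.

The same decomposition bounds the standard deviation of $X$ by $\sigma_u=1+\sqrt{2\mathcal B(u)}$. Couple the laws of $X$ at $u$ and $u'$ so that the two variables differ with probability $\tau$, their total variation distance. Centring them and applying Cauchy–Schwarz on that event gives
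$$(1-\tau)\,|m(u)-m(u')|\le(\sigma_u+\sigma_{u'})\sqrt\tau.$$
As $u'\to u$, we have $|u'\rangle\to|u\rangle$ and hence $\tau\to0$. $\square$

### Proof of Lemma 3

For a set $E\subseteq\{1,\dots,n\}$ of size $k\ge1$, let $h_E$ be $k!\,V_k^\dagger V_k$ acting on the factors in $E$, with $h_E=0$ if $k>K$. For $S\subseteq\{1,\dots,n\}$, define
$$Z_S=\sum_{\mathcal M}\prod_{E\in\mathcal M}(-h_E).$$
The sum runs over all families of pairwise disjoint non-empty subsets of $S$, including the empty family. The factors in each product commute. By the exponential formula for set partitions, $Z_n=Z_{\{1,\dots,n\}}$ gives the coefficient in (4). It commutes with permutations.

For $i\in S$, separating the set that contains $i$ gives
$$Z_S=Z_{S\setminus i}-\sum_{i\in E\subseteq S}h_EZ_{S\setminus E}.\tag{7}$$
Starting from $Z_\emptyset=I$, we prove by induction on $|S|$ that
$$0\preceq\tfrac12Z_{S\setminus i}\preceq Z_S\preceq Z_{S\setminus i}.$$

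The operators $h_E$ and $Z_{S\setminus E}$ are positive and act on disjoint factors. For $|E|=k$, applying the induction hypothesis $k-1$ times gives
$$0\preceq h_EZ_{S\setminus E}\preceq\|h_E\|\,Z_{S\setminus E}\preceq k!\,\|V_k\|^2\,2^{k-1}Z_{S\setminus i}.$$
At most $N^{k-1}/(k-1)!$ sets of size $k$ contain $i$. By (3), the sum in (7) therefore lies between $0$ and $\frac12Z_{S\setminus i}$. This completes the induction and gives $0\preceq Z_n\preceq I$. $\square$

### Proof of Theorem 1

We may take the open set to be a ball $O$. Fix $u\in O$ and unit vectors $v\in\mathcal U$ and $f\in\mathcal Y$. By Lemma 1, $G(x)=e^{1/2}\,\mathbb E_{u+xv}e^{iX}$ extends to an entire function with
$$|G(z)|\le e^{(1+(\mathrm{Im}\,z)^2)/2}.\tag{8}$$

By Lemma 2, $G(x)=e^{im(u+xv)}$ whenever $u+xv\in O$. Hence $G(z)\overline{G(\bar z)}=1$ identically, and $G$ has no zeros. Hadamard's theorem gives $G(z)=e^{i(az^2+bz+c)}$. The coefficients are real because $|G|=1$ on the real axis.

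Now $|G(x+i)|=e^{-2ax-b}$ is bounded in $x$ by (8), so $a=0$. Taking $z=\pm i$ in (8) gives $|b|\le1$. Since $m$ is continuous, it is affine on the segment, with slope $b$. As $u$, $v$ and $f$ were arbitrary, $y_u=y_*+Hu$ on $O$, with $H$ linear and $\|H\|\le1$.

For any step function $f$, the functions
$$\mathbb E_ue^{i\int f\cdot dY}\qquad\text{and}\qquad e^{i\langle f,y_*+Hu\rangle-\|f\|^2/2}$$
agree on $O$ and are entire along lines. They therefore agree on $\mathcal U$. Thus $P_u=\gamma_{y_*+Hu}$ for all $u$, and $y_*=y_0$. Causality of $H$ follows from Definition 1.

For the converse, the bounded real lemma [22] gives a real realisation $(A,B,C,D)$ and real matrices $C',D'$ with the following property. The stacked matrices $\tilde C=\binom{C}{C'}$ and $\tilde D=\binom{D}{D'}$ satisfy
$$A+A^\top=-\tilde C^\top\tilde C,\qquad B=-\tilde C^\top\tilde D,\qquad\tilde D^\top\tilde D=1.$$
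In the notation of [1], take $M_1=\frac i2(A-A^\top)$, $N_1=\tilde C$ and $M_2=N_2=0$. Take an orthogonal scattering matrix with first column $\tilde D$.

This network is completely passive. From its first input to its first $d$ outputs it has the required transfer function. Started in the vacuum, with vacuum at the other inputs, it maps coherent inputs to coherent outputs. Hence $\mathcal B=0$. $\square$

### Proof of Corollary 1

By (1), $y_u-Du$ is bounded on $\mathcal U$. By Theorem 1 it is affine, so it is constant. $\square$

### Proof of Theorem 2

Put $r=\sqrt n/10$. Then $r\ge2R\ge2$ and $\sqrt\varepsilon=(R/(10r))^{100r^2}$. Let $G$ be the holomorphic extension of $e^{r^2/2}\,\mathbb E_ue^{ir(X-m(0))}$. Since $\sqrt2\,re^{r^2/2}\le e^{r^2}$, Lemma 2 gives, for $\|u\|\le R$,
$$G(u)=e^{ir(m(u)-m(0))}(1+\theta(u)),\qquad|\theta(u)|\le\delta:=e^{r^2}\sqrt\varepsilon\le\tfrac14\varepsilon^{1/4}.\tag{9}$$
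Fix a unit vector $v\in\mathcal U$ and set $g(z)=G(zv)$. By Lemma 1, $|g(z)|\le e^{(r^2+|z|^2)/2}$.

*Step 1: $g$ has no zeros in $|z|\le r$.* Consider the entire function $J(z)=g(z)\overline{g(\bar z)}-1$. It satisfies $|J|\le3\delta$ on $[-R,R]$ and $|J|\le2e^{37r^2}$ on $|z|=6r$.

Let $J_q$ be its Taylor polynomial of degree less than $q=\lceil60r^2\rceil\le61r^2$. Cauchy's estimates give
$$|J(z)-J_q(z)|\le3e^{37r^2}\big(|z|/(6r)\big)^q\qquad(|z|\le r).$$
By Bernstein's growth inequality, a polynomial of degree at most $q$ that is bounded by one on $[-R,R]$ is bounded by $(1+2r/R)^q\le(3r/R)^q$ on $|z|\le r$. Applying this to $J_q$ gives, on that disc,
$$\begin{aligned}|J(z)|&\le3\delta\,(3r/R)^q+3e^{37r^2}(2^{-q}+6^{-q})\\&\le3e^{r^2}(0.3)^{61r^2}+6e^{37r^2}2^{-60r^2}<\tfrac12.\end{aligned}$$
So $g$ does not vanish there.

*Step 2: the coefficients.* Let $\Lambda_k$ be the $k$-homogeneous Taylor term of $\log(G/G(0))$ at the origin of $\mathfrak h$. By Step 1,
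$$\Lambda(z)=\log\frac{g(z)}{g(0)}=\sum_{k\ge1}\Lambda_k(v)z^k$$
is analytic on $|z|\le r$. On this disc, $\mathrm{Re}\,\Lambda\le r^2+1\le2r^2$. Carathéodory's coefficient inequality therefore gives $|\Lambda_k(v)|\le4r^{2-k}$. The polynomials $p_k=r^{-1}\,\mathrm{Im}\,\Lambda_k$ on $\mathcal U$ satisfy the stated bound.

*Step 3: comparison with the response.* On $[-R,R]$, consider the two functions
$$\mathrm{Im}\,\Lambda(x)\qquad\text{and}\qquad r\big(m(xv)-m(0)\big)+\mathrm{Arg}(1+\theta(xv))-\mathrm{Arg}(1+\theta(0)).$$
They agree modulo $2\pi$ by (9), they vanish at zero, and they are continuous by Lemma 2. Hence they are equal. Each argument has modulus at most $2\delta$, so
$$\Big|m(xv)-m(0)-\sum_kp_k(xv)\Big|\le4\delta/r\le\varepsilon^{1/4}.\qquad\square$$

### Proof of Theorem 3

The case $F=0$ is trivial. Otherwise, omit the indices with $A_k=0$, and let $\sigma$ be the left side of (6). Define
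$$w_k=\frac{\sqrt k\,(8N)^{(k-1)/2}\|A_k\|}{\sigma},\qquad V_k=\frac{2^{k-1}A_k}{\sqrt{w_k}},\qquad F_k(\alpha)=V_k\alpha^{\otimes k},$$
extending $A_k$ complex-linearly. Then $\sum_kw_k=1$, and the left side of (3) equals $\sigma^2\le\frac12$.

The device has one output line of $d$ channels for each $k$, with target amplitude $\mathbf F(\alpha)=\bigoplus_kF_k(\alpha)$. A static beam splitter combines the lines with weights $\sqrt{w_k}$, and the combined line is measured. For $\alpha=u/2$, its target amplitude is
$$\beta=\sum_k\sqrt{w_k}\,F_k(\alpha)=F(u)/2.$$

*Step 1: the isometries.* The memory space is $\bigoplus_{n\le N}\mathrm{Sym}^n\mathfrak h$. Assign *weight* $n$ to its $n$-th summand, weight $1$ to an input photon, and weight $k$ to a photon in line $k$. Write $[\,\cdot\,]_n$ for the component of total weight $n$.

Apply Lemma 3 to the operators $\Pi_tV_k$, obtaining $Z_n^t$, and set
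$$\psi^t(\alpha)=\bigoplus_{n\le N}\frac{(Z_n^t)^{1/2}(\Pi_t\alpha)^{\otimes n}}{\sqrt{n!}}.$$
The initial vector $\psi^0$ is the vacuum, independently of $\alpha$. By causality of $V_k$, the Gram kernel of $[\psi^t(\alpha)]_n$ for $n\le N$ is the coefficient of $\lambda^n$ in
$$\mathcal K_t=\exp\Big(\lambda\langle\alpha,\Pi_t\alpha'\rangle-\sum_k\lambda^k\langle F_k(\alpha),\Pi_tF_k(\alpha')\rangle\Big).$$

For a bin $I=(s,t]$, we have the identity
$$\mathcal K_s\,e^{\lambda\langle\alpha,\Pi_I\alpha'\rangle}=\mathcal K_t\,e^{\sum_k\lambda^k\langle F_k(\alpha),\Pi_IF_k(\alpha')\rangle}.$$
Comparing coefficients shows that the assignment
$$[\psi^s(\alpha)\otimes e(\Pi_I\alpha)]_n\ \longmapsto\ [\psi^t(\alpha)\otimes e(\Pi_I\mathbf F(\alpha))]_n\qquad(n\le N,\ \alpha\in\mathfrak h)\tag{10}$$
preserves inner products. It therefore extends to a weight-preserving isometry on the closed span of the vectors on the left.

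To define the map on the whole space, add a fresh discard register, a copy of the memory and the input bin. On the span in (10), leave this register in its vacuum. On the orthogonal complement, move the state into the register, reset the memory to the vacuum, and emit vacuum.

The complement has no component of weight zero, so the two ranges are orthogonal. We obtain a weight-preserving isometry for each bin. Each one reads only the memory and the current bin, so the reservoir is causal.

*Step 2: the state.* Take $\alpha=u/2$, so that $\|\alpha\|^2=\mu$. Let $\Psi=\sum_n\Psi_n$ be the final state, decomposed by weight. Conservation of weight gives $\|\Psi_n\|^2=e^{-\mu}\mu^n/n!$ for every $n$. Induction over the bins, using (10), gives
$$\Psi_n=e^{-\mu/2}\,[\psi^T(\alpha)\otimes e(\mathbf F(\alpha))]_n\qquad(n\le N),\tag{11}$$
with all discard registers empty.

Thus $\Psi$ and the product vector $e^{-\mu/2}\psi^T(\alpha)\otimes e(\mathbf F(\alpha))$ agree up to weight $N$. Since $Z_n^T\preceq I$, the squared norms of the weight components of either vector are bounded by the coefficients of
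$$\exp\Big(\lambda\mu+\sum_k(\lambda\mu)^k\|V_k\|^2\Big).$$
For $\mu>0$, take $\lambda=N/\mu\ge1$. By (3), the series is then at most $e^{3N/2}$. Each vector therefore has squared norm at most $(e^{3/2}\mu/N)^N$ above weight $N$. The case $\mu=0$ is exact.

This proves part 2 at time $T$. At an earlier grid time $t$, the same argument applies with $\Pi_t\alpha$ and $\Pi_tV_k$.

*Step 3: the record.* Let $b_k$ be the annihilation operator of line $k$, viewed as a map into the one-photon space tensored with the state space. Put $b=\sum_k\sqrt{w_k}\,b_k$ and $p=\Pr\{\mathrm{Poisson}(\mu)>N-K\}$.

By (11), $b_k\Psi_n=F_k(\alpha)\otimes\Psi_{n-k}$ for $n\le N$, where components of negative weight are zero. Hence
$$(b-\beta)\Psi_{\le N}=-\sum_k\sqrt{w_k}\,F_k(\alpha)\otimes\sum_{N-k<n\le N}\Psi_n.$$
Cauchy–Schwarz, (3) and $\mu\le N$ give $\sum_k\sqrt{w_k}\|F_k(\alpha)\|\le\sqrt{\mu/2}$. So the vector just displayed and the vector $\beta\otimes\Psi_{>N}$ each have norm at most $\sqrt{\mu p/2}$.

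The number of output photons is at most the total weight, so
$$\|b\Psi_{>N}\|^2\le\sum_{n>N}n\,\frac{e^{-\mu}\mu^n}{n!}\le\mu p.$$
Adding the three bounds gives $\|(b-\beta)\Psi\|^2\le(1+\sqrt2)^2\mu p$. The left side is the mean photon number of the measured line after displacement by $-\beta$.

In the Wiener–Itô representation of Fock space, homodyne detection of a pure state $\phi$ has law $|\phi|^2\gamma_0$. Gross's logarithmic Sobolev inequality [23] states that $\mathrm{KL}(|\phi|^2\gamma_0\|\gamma_0)$ is at most twice the mean photon number of $\phi$. By convexity, the same bound holds for mixed states.

Displacement by $-\beta$ shifts the drift of the record by $-2\beta=-F(u)$. Therefore
$$\mathrm{KL}(P_u\|\gamma_{F(u)})\le2(1+\sqrt2)^2\mu p\le3\|u\|^2p.$$
Part 1 follows from (2). $\square$

### Proof of Theorem 4

For the upper bound, sum the terms of degree at least $k$ in Theorem 2. Since $10R/\sqrt n\le\frac12$,
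$$\mathcal N_k(R)\le8R\,(10R/\sqrt n)^{k-1}+\varepsilon^{1/4}.\tag{12}$$
The last term is at most $400^{-n/4}$ and can be absorbed into $C_k$.

For the lower bound, divide the horizon into three bins, the last of which accommodates the delay. Take unit vectors $v\in\mathcal U$ supported in the first bin and $f\in\mathcal Y$ supported in the second. Set
$$N=\lceil n\rceil+k,\qquad a=(2k)^{-1/2}(8N)^{-(k-1)/2},\qquad F(u)=a\langle v,u\rangle^kf.$$
Then $F$ is causal and satisfies (6).

Use the bound $\Pr\{\mathrm{Poisson}(\mu)\ge j\}\le(e\mu/j)^j$ with $j=\lceil n\rceil+1$. For $\|u\|\le R$, Theorem 3 gives
$$\mathcal B(u)+\tfrac12\|y_u-F(u)\|^2\le3R^2(e/4)^n(R^2/n)^n\le\varepsilon.$$
In particular, (5) holds.

By Chebyshev's theorem, the uniform distance on $[-R,R]$ from $x^k$ to the polynomials of lower degree is $2^{1-k}R^k$. Restricting to $u=xv$ gives
$$\mathcal N_k(R)\ge2^{1-k}aR^k-\sqrt{2\varepsilon}.$$
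Since $R\ge1$ and $\varepsilon\le400^{-n}$, this is at least $c_kR^kn^{-(k-1)/2}$ for $n\ge n_k$. $\square$

### Proof of Corollary 2

For part 1, apply Theorem 3 to the kernels $\kappa g^{1-k}A_k$, with $g\ge1$ and $N=\lceil g^2\rceil+K\le(K+2)g^2$. Condition (6) holds for a sufficiently small $\kappa$ that does not depend on $g$. The resulting bound is $3g^2(e/4)^{g^2}$.

For part 2, choose a unit $f$ and $\eta>0$ such that $\kappa\langle f,F\rangle$ is at distance at least $2\eta$ from the affine functions on the unit ball. Then $\mathcal N_2(g)\ge\eta g$ for large $g$.

Choose $Q\ge400$ with $80/\sqrt Q\le\eta/2$. If $\mathcal B\le Q^{-Qg^2}$ on the ball of radius $g$, then (12) with $R=g$ and $n=Qg^2$ gives $\mathcal N_2(g)\le\eta g/2+1$. This is a contradiction for large $g$, so we may take $C=Q\log Q$. $\square$
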